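# Optimal Memory for Deterministic Constrained Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory a deterministic policy needs in order to be feasible and $\epsilon$-optimal in a constrained Markov decision process. Under an expectation constraint, the worst-case answer is $\Theta(\sqrt{R/\epsilon})$ memory states, where $R$ is the span of the values. There is no further dependence on the horizon $H$, and none on the states, actions, or costs. The upper bound is proved in three steps: (1) purification of unlikely histories, (2) recursive merging of paths, and (3) a decomposition by probability scale. Under almost sure and anytime constraints with rewards in $[0,1]$, the answer is instead $\Theta(H^2/\epsilon)$. Both bounds are attained by fully polynomial-time approximation schemes. For a fixed number $m$ of expectation constraints, each allowed violation $\epsilon$, the tight exponent of $1/\epsilon$ is $m/(m+1)$. Finally, exact optimality under one expectation constraint can require exponential memory, and the corresponding decision problem is PSPACE-complete.

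## 1 Introduction

A deterministic policy that respects a budget generally has to remember its past. Two histories that end in the same state may need different continuations, because only one of them can be afforded the expensive option. McMahan [17] showed that near-optimal deterministic policies can nevertheless be computed in polynomial time for expectation, almost sure, and anytime constraints. Those policies summarize the past by a *value demand*, a rounded promise of future reward. With rewards in $[0,1]$, $S$ states, and horizon $H$, the demand ranges over a grid of $\Theta(H^2S/\epsilon)$ points.

This grid serves two purposes. It indexes the dynamic program that finds the policy, and it is the memory of the controller that is eventually deployed. The controller might need far less than the search does. Its size matters, since each memory state is another behavior to store and verify. We therefore ask:

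> *How many value demands must a feasible, near-optimal deterministic policy be able to tell apart?*

Two obstacles stand in the way of a small answer. First, the budget is exact, so even a tiny increase in cost is unacceptable. Second, a controller with little memory must forget something at every step, and the resulting losses can add up over the horizon. Comparing against the best randomized policy does not help, since its value can exceed the deterministic optimum by a constant fraction of the span.

**Past Work.** Known approximation schemes discretize a statistic of the history. The statistic is the cumulative cost in [19], the value demand in [17], and a vector of budgets in [18]. Each coordinate takes a number of values that is linear in $1/\epsilon$ and grows with the horizon. Delgrange et al. [6] optimize over deterministic policies with a prescribed amount of memory, and observe that exact optimality can require arbitrarily much. We know of no earlier matching bounds on the memory needed for accuracy $\epsilon$ in this problem.

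**Our Contributions.** We give matching bounds for all three classical constraints. The table shows the worst-case number of memory states for rewards in $[0,1]$, $0<\epsilon\le 1$, and $H\ge 22$.

| Constraint | Used in [17] | Necessary and sufficient |
|---|---|---|
| Expectation | $O(H^2S/\epsilon)$ | $\Theta(\sqrt{H/\epsilon})$ |
| Almost sure, anytime | $O(H^2S/\epsilon)$ | $\Theta(H^2/\epsilon)$ |

In the first row, $H$ enters only as a bound on the span of the values. If the objective is the probability of reaching a goal, then $\frac12\log_2(1/\epsilon)+O(1)$ bits suffice at every horizon. That is half the bits needed to write down a single demand to accuracy $\epsilon$. Our upper bounds are constructive, and our lower bounds apply to all deterministic finite-memory controllers, whatever statistic they store. We also obtain the tight exponent for any fixed number of relaxed expectation constraints, and we prove that the exact problem is PSPACE-complete.

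The square root has a simple source. Moving a history of probability $1/K$ onto a continuation whose value differs by $R/K$ changes the objective by only $R/K^2$. The difficulty is to perform very many such moves, at different times, while paying for only a few of them. We split the history tree into paths on which the probability is constant up to a factor of two. Within one probability scale, we pair paths when they meet, use a linear program to discard one continuation from almost every pair, and recurse. Each scale is rounded only once, and both the memory and the error decay geometrically across scales.

### 1.1 Related Work

**Strategy Complexity.** Chatterjee and Ibsen-Jensen [5] bound the memory needed to track time in unconstrained finite-horizon problems. As in [17], our policies may read the clock, so we count only information about the past. Kutay et al. [14] study finite-memory control when the state is hidden. Here the state is observed, and memory is needed only because of the constraint. Augmented policies also appear for almost sure constraints [3] and for constraints imposed after every history [10].

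**Rounding and Purification.** Our basic rounding step is the Shapley–Folkman argument [22]. That a few deterministic policies suffice in a mixture is classical [1, 9]; see [15] for general payoffs. Using unlikely histories in place of coin flips is a finite version of purification [7]. Repeatedly pairing nearby objects and keeping one from each pair is familiar from discrepancy theory [16], and geometric grouping combined with LP rounding goes back to Karmarkar and Karp [13]. What is new here is a way to merge paths that meet at different times, with no dependence on their length and no increase in cost.

**Exact Complexity.** Deterministic expectation-constrained planning is known to be NP-hard [6, 8]. PSPACE-hardness is known for chance constraints [12], many reachability objectives [21], conditional expectations [2], and variance-penalized objectives [20]. Our reduction starts from the same subset-sum game as [12] and, like [20], forces a random total to have variance zero. It does so using only two ordinary expectations.

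## 2 Policy Memory

In this section, we define the memory of a policy and express it as a combinatorial width.

**Constrained Markov Decision Processes.** We use the model of [17]. A cMDP $M$ has finite state and action sets $\mathcal S$ and $\mathcal A$, horizon $H$, and initial state $s_0$. Its transitions, rewards, and costs are $P_h(s'\mid s,a)$, $r_h(s,a)$, and $c_h(s,a)$. Given a cost criterion $C$ and a budget $B$, the problem is

$$V^*=\max_{\pi\text{ deterministic}} V^\pi\quad\text{s.t.}\quad C^\pi\le B, \tag{CON}$$

where $V^\pi$ is the expected total reward and $\pi$ may depend on the whole history. A policy is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$.

Our structural results allow vector rewards $r_h(s,a)\in\mathbb R^m$, with (CON) being the case $m=1$. Costs are always scalar, and $\|\cdot\|$ is the maximum norm. In algorithmic statements, the input is rational and has bit length $|M|$.

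**Plans.** A *location* is a pair $(h,s)$. The only *plan* at $(H+1,s)$ is the empty plan, whose value and cost are zero. For $h\le H$, a plan $\phi$ at $(h,s)$ consists of an action $a$ and a plan $\phi_{s'}$ at $(h+1,s')$ for every $s'$ with $P_h(s'\mid s,a)>0$. The plans $\phi_{s'}$ are the *children* of $\phi$. We identify a deterministic policy with its plan at $(1,s_0)$. Values and costs satisfy

$$V(\phi)=r_h(s,a)+\sum_{s'}P_h(s'\mid s,a)V(\phi_{s'}),$$

$$C(\phi)=c_h(s,a)+f\Big(\big(P_h(s'\mid s,a),C(\phi_{s'})\big)_{s'}\Big).$$

The *time-recursive* (TR) criteria of [17] have this form with $f$ non-decreasing and efficiently computable. For expectation constraints, $f$ is the average of the children's costs under $P_h$. For almost sure constraints it is their maximum, and for anytime constraints it is the larger of their maximum and zero.

**Span and Cells.** Throughout, $R>0$ is a bound on the *span* of the values: $\|V(\phi)-V(\phi')\|\le R$ whenever $\phi$ and $\phi'$ have the same location. We may take $R=H$ when rewards lie in $[0,1]$.

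For an integer $\kappa\ge1$, fix at each location a cube of side $R$ that contains all plan values there, and partition it into $\kappa^m$ *cells* of side $R/\kappa$. Suitable cubes can be computed by backward induction. The cell of a plan is the cell containing its value.

**Definition 1 (Memory).** A deterministic policy is a *$k$-memory policy* if it can be executed as follows. The agent keeps a memory state $\mu_h\in[k]$, starting from a fixed $\mu_1$. It plays $a_h(s_h,\mu_h)$ and then sets $\mu_{h+1}=u_h(s_h,\mu_h,s_{h+1})$. The functions $a_h$ and $u_h$ are arbitrary.

A value-demand policy with $k$ possible demands has exactly this form.

**Definition 2 (Library).** A *library* $\mathcal L$ is a set of plans that contains the children of each of its members. Its *width* $\operatorname{wd}(\mathcal L)$ is the largest number of its members at one location.

**Proposition 1 (Memory is Width).** *A deterministic policy is a $k$-memory policy if and only if it belongs to a library of width at most $k$.*

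## 3 Thread Merging

In this section, we develop two operations that reduce width under the expectation criterion. The first applies to arbitrary plans. The second applies only to path-like plans, but is more accurate.

Write $J(\phi)=(C(\phi),V(\phi))\in\mathbb R^{1+m}$. We call the first coordinate of a vector in $\mathbb R^{1+m}$ its cost and the remaining coordinates its value. We write $y\preceq y'$ if the two vectors have equal values and $y$ costs no more than $y'$.

**Lemma 1 (Rounding).** *Let $Y_1,\dots,Y_N\subset\mathbb R^{1+m}$ be finite, and let $y_i\in\operatorname{conv}Y_i$.*

1. *There are $y_i'\in\operatorname{conv}Y_i$ with $\sum_i y_i'\preceq\sum_i y_i$, such that $y_i'\in Y_i$ for all but at most $m$ indices.*
2. *Suppose any two values within the same $Y_i$ are at distance at most $d$. Then there are $y_i''\in Y_i$ whose sum costs no more than $\sum_i y_i$ and differs from it in value by at most $md$.*

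**Purification.** A weighted family of plans can be imitated by a mixture of a few Markov policies. When the weights are small, each plan can be assigned to a single policy of the mixture.

**Lemma 2 (Purification).** *Let $\phi_1,\dots,\phi_N$ be plans with weights $w_i\in(0,\theta]$. There is a library of width at most $m+1$ containing plans $\phi_i'$, at the same respective locations, such that*

$$\sum_i w_iC(\phi_i')\le\sum_i w_iC(\phi_i),\qquad \Big\|\sum_i w_i\big(V(\phi_i')-V(\phi_i)\big)\Big\|\le m\theta R.$$

For $m=1$, this already gives $O(R/\epsilon)$ memory states: remember every history of probability above $\epsilon/R$ and purify the rest. To improve on this, we must also merge the more likely histories.

**Definition 3 (Thread).** A *thread over $\mathcal L$* is a plan $\phi$ together with a *spine* $\phi=\phi^{(0)},\phi^{(1)},\dots,\phi^{(e)}$. Each spine plan after the first is a child of its predecessor, and every other child of a spine plan lies in $\mathcal L$.

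A spine has at most one plan at each time, and each of its plans is again a thread. Suppose $\phi$ reaches a spine plan $\psi$ along the spine with probability $p$, and let $\psi'$ be any plan at the location of $\psi$. We write $\phi[\psi\to\psi']$ for the plan obtained by replacing that occurrence of $\psi$ with $\psi'$. By linearity of expectation,

$$J(\phi[\psi\to\psi'])=J(\phi)+p\,\big(J(\psi')-J(\psi)\big). \tag{SUB}$$

**Recursive Merging.** We pair threads when they meet at the same location in the same cell. Threads that are still unpaired occupy distinct cells, so they need little memory. Lemma 1 lets almost every pair share one continuation, which halves the number of threads. We postpone all rounding by returning two candidate plans for each thread.

**Algorithm 1: Merge**

*Input:* threads $\phi_i$ over $\mathcal L$, weights $w_i>0$, and integers $\kappa\ge1$, $T\ge0$.

1. If $T=0$, return $\phi_i^0=\phi_i^1=\phi_i$ and $z_i=0$ for all $i$.
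2. For $h=1,\dots,H+1$: while two unpaired threads $i,i'$ have time-$h$ spine plans in the same state and cell, pair them and call these plans $\psi_i,\psi_{i'}$. Let $p_i$ be the probability of reaching $\psi_i$ along the spine of $\phi_i$.
3. For each pair $b=\{i,i'\}$, set $U_b=w_ip_i+w_{i'}p_{i'}$. Obtain points $y_b'$ by applying Lemma 1(1) to
$$Y_b=\{U_bJ(\psi_i),\,U_bJ(\psi_{i'})\},\qquad y_b=w_ip_iJ(\psi_i)+w_{i'}p_{i'}J(\psi_{i'}).$$
4. Call $b$ *split* if $y_b'\notin Y_b$. For a split pair, set $(\psi_b^0,\psi_b^1)=(\psi_i,\psi_{i'})$ and define $z_b$ by $y_b'=U_b[(1-z_b)J(\psi_b^0)+z_bJ(\psi_b^1)]$.
5. For every other pair, choose $\psi_b\in\{\psi_i,\psi_{i'}\}$ with $y_b'=U_bJ(\psi_b)$. Call Merge on these threads, with weights $U_b$ and parameters $\kappa,T-1$, to obtain $\psi_b^0,\psi_b^1,z_b$.
6. For $i\in b$, return $\phi_i^\sigma=\phi_i[\psi_i\to\psi_b^\sigma]$ for $\sigma\in\{0,1\}$, and $z_i=z_b$. For unpaired $i$, return $\phi_i^0=\phi_i^1=\phi_i$ and $z_i=0$.

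**Lemma 3 (Merging).** *On $N$ threads, the output of Algorithm 1 satisfies:*

1. $\sum_i w_i\big[(1-z_i)J(\phi_i^0)+z_iJ(\phi_i^1)\big]\preceq\sum_i w_iJ(\phi_i)$, *with all $z_i\in[0,1]$.*
2. $\|V(\phi_i^0)-V(\phi_i^1)\|\le R/\kappa$ *for every $i$.*
3. *All the plans $\phi_i^\sigma$ lie in a library $\mathcal L'\supseteq\mathcal L$ with*
$$\operatorname{wd}(\mathcal L')\le\operatorname{wd}(\mathcal L)+2T(\kappa^m+m)+N/2^T.$$

The merged weights $U_b$ can become large. We avoid paying for them by rounding only at the end, with the original weights. This gains a factor of $\kappa$ over Lemma 2.

**Lemma 4 (Thread Rounding).** *If all $w_i\le\theta$ in Lemma 3, then there are choices $\phi_i'\in\{\phi_i^0,\phi_i^1\}$ such that*

$$\sum_i w_iC(\phi_i')\le\sum_i w_iC(\phi_i),\qquad \Big\|\sum_i w_i\big(V(\phi_i')-V(\phi_i)\big)\Big\|\le \frac{m\theta R}{\kappa}.$$

## 4 Compression Algorithms

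In this section, we turn an arbitrary deterministic policy into one with little memory and no greater cost. Applying this to the policies of [17] gives our approximation schemes.

**Probability Scales.** Fix a deterministic policy $\pi$, and let $w(\tau)$ be the probability of a history $\tau$ under $\pi$. We consider only histories with $w(\tau)>0$. At most one child of $\tau$ can have probability above $w(\tau)/2$. Consequently, the histories in one dyadic probability range form disjoint paths, and these paths will be our spines.

**Definition 4 (Scales).** For an integer $K\ge1$, let $q=\lceil(\log_2K)/m\rceil$ and

$$\theta_j=\frac{2^{-j}}{K}\quad(0\le j\le q),\qquad \kappa_j=\big\lfloor 2^{-j/2}K^{1/m}\big\rfloor\quad(0\le j<q).$$

A history is *$j$-heavy* if $w(\tau)>\theta_j$. The *frontier* $F_j$ consists of the histories that are not $j$-heavy but whose proper prefixes all are.

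**Algorithm 2: Compress**

*Input:* a deterministic policy $\pi$ and an integer $K\ge1$.

1. Replace the plans at the histories in $F_q$ using Lemma 2, with weights $w(\tau)$. Let $\mathcal L_q$ be the resulting library.
2. For $j=q-1$ down to $0$:
   - View the current plans at the $(j+1)$-heavy histories in $F_j$ as threads over $\mathcal L_{j+1}$.
   - Run Algorithm 1 on them with weights $w(\tau)$, $\kappa=\kappa_j$, and $T=2j$. Let $\mathcal L_j$ be the resulting library.
   - Replace these plans using Lemma 4.
3. Return the current policy.

**Theorem 1 (Compression).** *Consider the expectation criterion with rewards in $\mathbb R^m$. For every deterministic policy $\pi$ and integer $K\ge1$, Algorithm 2 returns a $(71K+m+1)$-memory policy $\pi'$ satisfying*

$$C^{\pi'}\le C^\pi\qquad\text{and}\qquad\|V^{\pi'}-V^\pi\|\le\frac{8mR}{K^{1+1/m}}.$$

*If $\pi$ is given as a $k_0$-memory policy, the running time is polynomial in $|M|$, $k_0$, and $K$.*

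Taking $m=1$ and $\pi$ optimal gives our main upper bound.

**Corollary 1 (Square-Root Memory).** *Every feasible expectation-constrained instance of (CON) has a feasible $\epsilon$-optimal policy with at most $71\lceil\sqrt{8R/\epsilon}\,\rceil+2$ memory states.*

**General Criteria.** Merging relies on trading cost between histories, which a general TR criterion does not permit. We can still keep the cheapest plan in each cell. This is the rounding over time from [17], applied after the policy has been found. At that stage no rounding over states is needed, so the factor $S$ disappears.

**Proposition 2 (TR Compression).** *Let $m=1$ and let $C$ be TR. For every deterministic $\pi$ and $k\ge1$, there is a $k$-memory policy $\pi'$ with $C^{\pi'}\le C^\pi$ and $V^{\pi'}\ge V^\pi-HR/k$. It can be computed in polynomial time from a finite-memory description of $\pi$.*

**Approximation Schemes.** We use the additive approximation scheme of [17]. It applies to the time-space recursive (TSR) criteria, a subclass of TR that contains our three examples. In time polynomial in $|M|$ and $r_{\max}/\epsilon$, where $r_{\max}=\max|r_h(s,a)|$, it either correctly reports infeasibility or returns a feasible $\epsilon$-optimal value-demand policy.

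**Theorem 2 (Small-Memory FPTAS).** *Let $0<\epsilon\le R$ and let $C$ be TSR. In time polynomial in $|M|$ and $r_{\max}/\epsilon$, one can either correctly report that (CON) is infeasible or compute a feasible $\epsilon$-optimal policy with $O(HR/\epsilon)$ memory states. For the expectation criterion, the policy has $O(\sqrt{R/\epsilon})$ memory states.*

**Remark 1 (Multiple Constraints).** Suppose there are $m$ expectation constraints whose expected costs have span at most $R\ge\epsilon$. Apply Theorem 1 to an optimal deterministic policy, with the negated reward in the role of $C$ and the negated costs in the role of $V$. The resulting policy has value at least $V^*$ and violates each constraint by at most $\epsilon$, which is the bicriteria guarantee of [18]. It uses $O\big((mR/\epsilon)^{m/(m+1)}\big)$ memory states, with an absolute implied constant. This is sublinear in $1/\epsilon$ for every $m$, whereas a grid of budget vectors has order $\epsilon^{-m}$ points.

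## 5 Lower Bounds

In this section, we show that the preceding bounds are tight, and we examine the case $\epsilon=0$.

**Expectation Constraints.** Our instance sends many histories of nearly equal probability into one state. Integrality forces any near-optimal policy to play actions that are large enough on average. Convexity then leaves only one way to do so within the budget, and it gives each history its own action.

**Theorem 3 (Expectation Lower Bound).** *For all $m\ge1$, $n\ge2$, and $H\ge3$, there is a cMDP with rewards in $[0,1]^m$ and span at most $R=H-2$, and a deterministic policy $\pi^*$ of expected cost $1$, such that:*

1. *$\pi^*$ requires $n^m$ memory states.*
2. *Every other deterministic policy of expected cost at most $1$ falls short of $V^{\pi^*}$ by at least $R/(2n^{m+1})$ in some coordinate.*

For $m=1$ and $B=1$, the policy $\pi^*$ is optimal. Taking $n=k+1$ shows that every feasible $k$-memory policy can be forced to lose $R/(2(k+1)^2)$. Hence Corollary 1 is tight up to a constant factor.

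For general $m$, exchange roles as in Remark 1 and set each budget to the corresponding cost of $\pi^*$. A policy with value at least $V^*$ and violations below $R/(2n^{m+1})$ must equal $\pi^*$. Hence Remark 1 is tight for every fixed $m$.

**Almost Sure and Anytime Constraints.** Under these constraints, each memory state must provide for the most expensive history that reaches it. The resulting overestimate of the spent budget never decreases. We force it to increase with constant probability in each of $\Omega(H)$ rounds.

**Theorem 4 (Almost Sure Lower Bound).** *For all $H\ge22$ and $0<\epsilon\le1$, there is a feasible instance with rewards in $[0,1]$ and non-negative integer costs in which every feasible $\epsilon$-optimal deterministic policy needs more than $H^2/(4320\epsilon)$ memory states. This holds for both almost sure and anytime constraints.*

This matches Proposition 2 with $R=H$.

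**Exact Optimality.** The convexity argument behind Theorem 3 can be carried out one bit at a time, on a constant number of states.

**Theorem 5 (Exact Optimality).** *For one expectation constraint, deciding whether $V^*$ is at least a given rational number is PSPACE-complete, even with four states and two actions. Moreover, for every $d\ge1$ there is such an instance with $H=4d+1$ in which every optimal policy needs $2^d$ memory states.*

**Remark 2 (Relative Approximation).** No memory bound depending only on $H$ and $\epsilon$ holds for relative error. Let $\Gamma=n+1$. From $s_0$, move to state $i\in[n]$ with probability $\Gamma^{-i}$, and otherwise to a sink. Every state $i$ leads to a common state, where action $j\in[n]$ has reward and cost $\Gamma^j$. With an expectation budget of $n$, playing $j=i$ has value $n$. Any feasible policy must play $j\le i$. With $k$ memory states it plays $j=i$ for at most $k$ indices, so its value is at most $k+n/\Gamma<k+1$.

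## 6 Conclusions

We determined the worst-case memory of feasible, near-optimal deterministic policies. Expectation constraints require $\Theta(\sqrt{R/\epsilon})$ memory states at any horizon. With rewards in $[0,1]$, almost sure and anytime constraints require $\Theta(H^2/\epsilon)$. Thus the three criteria, which a single algorithm handles in [17], lead to controllers of very different sizes. For the worst-case criteria, the value-demand grid is optimal up to its factor of $S$. For expectations, most of the grid can be discarded once planning is finished.

**Future Work.** Our algorithms first compute a large policy and then compress it, so they do not improve the running time of [17]. Searching directly among narrow libraries might be faster. Our bounds for several constraints are tight only for fixed $m$, and the instances in Theorems 3 and 4 have state and action sets that grow with $1/\epsilon$. It also remains open what the right exponent is when the value and the budget may both be missed by $\epsilon$.

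## A Proofs for Section 2

### A.1 Proof of Proposition 1

Given a $k$-memory policy, define a plan $\phi(h,s,\mu)$ by backward recursion. Its action is $a_h(s,\mu)$, and its child at $s'$ is $\phi(h+1,s',u_h(s,\mu,s'))$. These plans form a library of width at most $k$, which contains the policy $\phi(1,s_0,\mu_1)$.

Conversely, given a library of width at most $k$, number its plans at each location by elements of $[k]$. The agent stores the number of its current plan and plays that plan's action. On seeing the next state, it stores the number of the corresponding child. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Consider the linear program with variables $\alpha_{i,y}\ge0$ for $y\in Y_i$. It requires that $\sum_y\alpha_{i,y}=1$ for each $i$, and that $\sum_{i,y}\alpha_{i,y}\,y$ have the same value as $\sum_iy_i$. It minimizes the cost of that sum.

The program is feasible and bounded, and it has $N+m$ equality constraints. A basic optimal solution therefore has at most $N+m$ positive variables. Each index $i$ has at least one, so at most $m$ indices have more than one. Setting $y_i'=\sum_y\alpha_{i,y}\,y$ proves part 1.

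For part 2, replace each $y_i'\notin Y_i$ by a cheapest element of $Y_i$. Each of these at most $m$ replacements does not increase the cost, and changes the value by at most $d$. ∎

### B.2 Proof of Lemma 2

For a deterministic Markov policy $\nu$, let $\nu_i$ be its plan at the location of $\phi_i$. Put

$$y=\sum_iw_iJ(\phi_i),\qquad y_\nu=\sum_iw_iJ(\nu_i).$$

For any $\lambda\in\mathbb R^{1+m}$, the quantity $\langle\lambda,J(\cdot)\rangle$ is an ordinary expected total reward. Backward induction gives a single $\nu$ that maximizes it at every location. Hence $\langle\lambda,y\rangle\le\max_\nu\langle\lambda,y_\nu\rangle$ for all $\lambda$. By the separating hyperplane theorem, $y\in\operatorname{conv}\{y_\nu\}$.

Among convex combinations of the $y_\nu$ with the same value as $y$, minimize the cost. This program has $m+1$ equality constraints. A basic optimum is supported on a set $\mathcal N$ of at most $m+1$ policies and satisfies $\sum_{\nu\in\mathcal N}\alpha_\nu y_\nu\preceq y$. The plans of these policies, at all locations, form a library of width at most $m+1$.

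Finally, apply Lemma 1(2) with

$$Y_i=\{w_iJ(\nu_i):\nu\in\mathcal N\},\qquad y_i=\sum_{\nu\in\mathcal N}\alpha_\nu w_iJ(\nu_i),\qquad d=\theta R.$$

The selected elements of the sets $Y_i$ give the plans $\phi_i'$. ∎

### B.3 Proof of Lemma 3

We use induction on $T$.

**Base Case.** For $T=0$, parts 1 and 2 are immediate. Adding all $N$ spines to $\mathcal L$ gives a library and increases the width by at most $N$.

**Inductive Step.** Let $T\ge1$. The recursive call receives at most $N/2$ threads over $\mathcal L$, so the induction hypothesis applies to it.

*Part 1.* For each pair $b$, define

$$\tilde y_b=U_b\big[(1-z_b)J(\psi_b^0)+z_bJ(\psi_b^1)\big].$$

For split pairs, $\tilde y_b=y_b'$. Summed over the other pairs, the induction hypothesis gives $\sum\tilde y_b\preceq\sum y_b'$. Together with Lemma 1, this yields $\sum_b\tilde y_b\preceq\sum_by_b$ over all pairs.

Each thread belongs to at most one pair, and unpaired threads are unchanged. So (SUB) gives

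$$\sum_iw_i\big[(1-z_i)J(\phi_i^0)+z_iJ(\phi_i^1)\big]-\sum_iw_iJ(\phi_i)=\sum_b(\tilde y_b-y_b)\preceq0.$$

*Part 2.* For $i\in b$, (SUB) gives

$$V(\phi_i^0)-V(\phi_i^1)=p_i\big(V(\psi_b^0)-V(\psi_b^1)\big).$$

The difference in parentheses has norm at most $R/\kappa$. For a split pair this holds because the two plans share a cell, and otherwise it holds by induction. Since $p_i\le1$, the claim follows. For unpaired threads the difference is zero.

*Part 3.* The recursive call provides a library $\mathcal L''\supseteq\mathcal L$ with

$$\operatorname{wd}(\mathcal L'')\le\operatorname{wd}(\mathcal L)+2(T-1)(\kappa^m+m)+N/2^T.$$

First add the spines of $\psi_i$ and $\psi_{i'}$ for every split pair. There are at most $m$ such pairs, so the width grows by at most $2m$. The result is a library containing every $\psi_b^\sigma$.

Define the *prefix* of a paired thread $i$ to be the part of its spine strictly before $\psi_i$. The prefix of an unpaired thread is its whole spine. If a thread has a prefix plan at $(h,s)$, then it was still unpaired after step 2 finished processing time $h$. The time-$h$ spine plans of such threads lie in distinct cells. Thus at most $\kappa^m$ threads have a prefix plan at $(h,s)$.

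For each prefix plan $\xi$ of a thread $i\in b$, add the two plans $\xi[\psi_i\to\psi_b^0]$ and $\xi[\psi_i\to\psi_b^1]$. For an unpaired thread, add its prefix plans unchanged. The width grows by at most $2\kappa^m$.

Every child of a plan just added is a member of $\mathcal L$, another plan just added, or some $\psi_b^\sigma$. The resulting set $\mathcal L'$ is therefore a library. It contains every $\phi_i^\sigma$; when the prefix of $i\in b$ is empty, this holds because $\phi_i^\sigma=\psi_b^\sigma$. The two additions increase the width by at most $2(\kappa^m+m)$ in total, which proves the bound. ∎

### B.4 Proof of Lemma 4

Apply Lemma 1(2) with

$$Y_i=\{w_iJ(\phi_i^0),\,w_iJ(\phi_i^1)\},\qquad y_i=w_i\big[(1-z_i)J(\phi_i^0)+z_iJ(\phi_i^1)\big].$$

By Lemma 3(2) we may take $d=\theta R/\kappa$. Lemma 3(1) then gives both inequalities. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 1

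For $0\le j<q$, we have $2^j<K^{1/m}$. In particular $2^{-j/2}K^{1/m}\ge1$, so

$$\kappa_j\ge\tfrac12\,2^{-j/2}K^{1/m}\qquad\text{and}\qquad\kappa_j^m\le2^{-j/2}K. \tag{1}$$

For $1\le j<q$, we also have

$$2^{-j/2}K>2^{j(m-1/2)}\ge2^{m-1}\ge m. \tag{2}$$

**Invariant.** Let $\pi_q$ be the policy after step 1, and let $\pi_j$ be the policy after iteration $j$. We claim that:

- $\pi_j$ takes the same action as $\pi$ at every $j$-heavy history, and
- the plan of $\pi_j$ at every $\tau\in F_j$ lies in $\mathcal L_j$.

The first property implies that the $j$-heavy histories and the histories in $F_j$ retain their probabilities $w(\tau)$ under $\pi_j$.

The claim holds for $j=q$ by construction. Suppose it holds for $j+1$, and let $\tau\in F_j$. There are two cases.

If $\tau$ is not $(j+1)$-heavy, then $\tau\in F_{j+1}$. Its plan already lies in $\mathcal L_{j+1}\subseteq\mathcal L_j$ and is left unchanged.

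If $\tau$ is $(j+1)$-heavy, consider its $(j+1)$-heavy extensions, including $\tau$ itself. Two of them at the same time would have total probability above $2\theta_{j+1}=\theta_j\ge w(\tau)$, which is impossible. They therefore form a single path. Every child of a history on this path is either on the path or in $F_{j+1}$. So the plan of $\pi_{j+1}$ at $\tau$ is a thread over $\mathcal L_{j+1}$, as the algorithm requires, and its replacement lies in $\mathcal L_j$.

Replacing plans at $F_j$ changes no action at a $j$-heavy history. This proves the claim.

**Cost and Value.** No history in a frontier extends another. Hence replacing plans $\phi_\tau$ by $\phi_\tau'$ on a frontier changes the policy's vector $J$ by exactly $\sum_\tau w(\tau)\big(J(\phi_\tau')-J(\phi_\tau)\big)$. The weights on $F_j$ are at most $\theta_j$.

By Lemmas 2 and 4, the cost never increases. By the same lemmas and (1),

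$$\|V^{\pi_0}-V^\pi\|\le mR\theta_q+\sum_{j<q}\frac{mR\theta_j}{\kappa_j}\le\frac{mR}{K^{1+1/m}}\Big(1+2\sum_{j\ge0}2^{-j/2}\Big)\le\frac{8mR}{K^{1+1/m}}.$$

The last step uses $\sum_{j\ge0}2^{-j/2}=2+\sqrt2$.

**Memory.** The threads in iteration $j$ start at mutually exclusive histories of probability above $\theta_{j+1}$. There are therefore at most $2^{j+1}K$ of them. By Lemma 3(3), (1), and (2),

$$\operatorname{wd}(\mathcal L_j)-\operatorname{wd}(\mathcal L_{j+1})\le4j(\kappa_j^m+m)+\frac{2^{j+1}K}{2^{2j}}\le8j\,2^{-j/2}K+2^{1-j}K.$$

We have $8\sum_{j\ge0}j2^{-j/2}=8(4+3\sqrt2)<66$ and $\sum_{j\ge0}2^{1-j}=4$. Since $\operatorname{wd}(\mathcal L_q)\le m+1$, it follows that $\operatorname{wd}(\mathcal L_0)\le70K+m+1$.

Now add the plans of $\pi_0$ at all $0$-heavy histories. There are fewer than $K$ such histories at each time, and each of their children is $0$-heavy or lies in $F_0$. The result is a library of width at most $71K+m+1$. It contains $\pi_0$, since the initial history is itself $0$-heavy or in $F_0$. Proposition 1 gives the memory bound.

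**Complexity.** Since $1/\theta_q\le2K^2$, there are $O(HK^2)$ histories that are $q$-heavy and $O(HSK^2)$ histories in $F_q$. We list these explicitly. We store each plan as an action together with pointers to its children. The plans at $F_q$ are represented by memory states of $\pi$, and we compute their costs and values by backward induction.

To implement Lemma 2, form the occupancy polytope with a source of mass $w(\tau)$ at the location of each $\tau\in F_q$. It is described by polynomially many flow constraints, and its vertices are occupancy measures of deterministic Markov policies [1]. The weighted occupancy measure of the given plans lies in this polytope and is computed by a forward pass. A rational point of an explicitly described rational polytope can be written as a convex combination of vertices in polynomial time [11]. We then solve the two linear programs of Appendix B.2, using only the policies in this decomposition.

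There are $O(\log K)$ top-level calls to Algorithm 1, each of recursion depth $O(\log K)$. Each level performs one sweep over polynomially many spine plans, solves one linear program, and creates polynomially many plans.

Finally, let $D$ be a common denominator of the numbers in $M$. All plan values, plan costs, and weights are integer multiples of $D^{-H}$. The fractions $z_b$ are used only for the final rounding at their own scale, and never become weights. Hence all numbers have polynomial bit length. ∎

### C.2 Proof of Proposition 2

Let $\mathcal L$ be a library containing $\pi$, and use $k$ cells at each location. We define a representative $\operatorname{rep}(\phi)$ for each $\phi\in\mathcal L$ by backward induction. Empty plans represent themselves.

At time $h$, let $\tilde\phi$ be $\phi$ with each child replaced by its representative. Group the plans $\tilde\phi$ by location and cell, and fix a cheapest member of each group. Let $\operatorname{rep}(\phi)$ be the chosen member of the group containing $\tilde\phi$.

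The representatives form a library of width at most $k$. By induction and the monotonicity of $f$,

$$C(\operatorname{rep}(\phi))\le C(\tilde\phi)\le C(\phi).$$

Also by induction,

$$V(\operatorname{rep}(\phi))\ge V(\tilde\phi)-\frac Rk\ge V(\phi)-(H-h+1)\frac Rk.$$

Take $\pi'=\operatorname{rep}(\pi)$. The construction processes each plan of $\mathcal L$ once. ∎

### C.3 Proof of Theorem 2

Run the additive scheme of [17] with accuracy $\epsilon/2$, and stop if it reports infeasibility. For the expectation criterion, apply Theorem 1 to its output with $K=\lceil4\sqrt{R/\epsilon}\,\rceil$. For other criteria, apply Proposition 2 with $k=\lceil2HR/\epsilon\rceil$.

In both cases the cost does not increase, and the value falls by at most a further $\epsilon/2$. The span is at most $2Hr_{\max}$, so we may assume $R\le\max(\epsilon,2Hr_{\max})$. The running time is then polynomial as claimed. ∎

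## D Proofs for Section 5

In the constructions below, unspecified rewards and costs are zero, and the sink is absorbing. Where no choice is described, all actions have the same effect and we do not distinguish between them.

### D.1 Proof of Theorem 3

**Construction.** Let $X=\{0,\dots,n-1\}^m$ and $N=n^m$. Define the bijection $t:X\to\{0,\dots,N-1\}$ by $t(x)=\sum_\ell x_\ell n^{\ell-1}$. Let $\eta=1/(2nN^2)$ and $\rho=1+\eta$.

From $s_0$, the process moves to state $x\in X$ with probability $\rho^{-t(x)}/N$, and otherwise to the sink. Every state $x$ moves to a common hub, which is reached at time $3$. There the agent chooses $y\in X$, pays cost $\rho^{t(y)}$, and receives reward $y/n$. It then enters an absorbing state that pays $y/n$ at times $4,\dots,H$. All plan values lie in $[0,R]^m$, where $R=H-2$.

A deterministic policy is a map $\pi:X\to X$, with

$$C^\pi=\frac1N\sum_x\rho^{\,t(\pi(x))-t(x)},\qquad V^\pi=\frac R{nN}\sum_x\rho^{-t(x)}\pi(x).$$

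Let $\pi^*$ be the identity map, which has cost $1$. A $k$-memory policy plays at most $k$ different actions at the hub. This proves part 1.

**Gap.** Let $C^\pi\le1$, and define the integers $D_\ell=\sum_x(\pi(x)_\ell-x_\ell)$ for $\ell\in[m]$.

Suppose first that $D_\ell\ge0$ for all $\ell$. The exponents $t(\pi(x))-t(x)$ then have mean $\bar e=\frac1N\sum_\ell n^{\ell-1}D_\ell\ge0$. By the AM–GM inequality,

$$1\ge C^\pi\ge\rho^{\bar e}\ge1.$$

Equality throughout forces $\bar e=0$ and all exponents to be equal. Hence they all vanish, and $\pi=\pi^*$.

So if $\pi\ne\pi^*$, then $D_\ell\le-1$ for some $\ell$. Since $0\le1-\rho^{-t(x)}\le\eta N$ and $|\pi(x)_\ell-x_\ell|\le n$,

$$V_\ell^\pi-V_\ell^{\pi^*}\le\frac R{nN}\big(D_\ell+\eta nN^2\big)\le-\frac R{2nN}.$$

This proves part 2. ∎

### D.2 Proof of Theorem 4

**Construction.** Let $T=\lfloor(H-2)/4\rfloor$ and $n=\lfloor T/(5\epsilon)\rfloor$. Then $T\ge\max(5,H/6)$ and $n\ge\max(1,T/(10\epsilon))$.

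The process is at a hub at times $1,3,\dots,2T+3$. In round $t=0,\dots,T$, it moves from the hub to a state labelled by an independent random integer $X_t$, pays cost $X_t$, and returns to the hub. The variable $X_0$ is uniform on $\{0,\dots,Tn-1\}$. The variables $X_1,\dots,X_T$ are uniform on $\{0,\dots,n-1\}$.

At time $2T+3$, the agent chooses $y\in\{0,\dots,2Tn\}$ and pays cost $y$. It receives reward $y/(2Tn)$ at each of the $2T$ times $2T+3,\dots,4T+2\le H$, for a total of $y/n$. The budget is $B=2Tn$.

Costs are non-negative, so the almost sure and anytime constraints coincide. Write $Z_t=X_0+\dots+X_t$. The optimal policy plays $y=B-Z_T$, and any feasible policy loses $\mathbb E[B-Z_T-y]/n$ relative to it.

**Overestimates.** Fix a feasible $\epsilon$-optimal $k$-memory policy, and let $\mu^{(t)}$ be its memory state on returning to the hub after round $t$. Let $b_t(\mu)$ be the largest value of $Z_t$ over all outcomes with $\mu^{(t)}=\mu$. Define

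$$Y_t=b_t(\mu^{(t)}),\qquad D_t=Y_t-Z_t.$$

Then $Y_t$ takes at most $k$ values, and $D_t$ is a non-negative integer.

For $t\ge1$, the memory $\mu^{(t)}$ is a function of $\mu^{(t-1)}$ and $X_t$. An outcome attaining $b_{t-1}(\mu^{(t-1)})$, followed by the same $X_t$, therefore leads to the same $\mu^{(t)}$. This shows that

$$Y_t\ge Y_{t-1}+X_t,\qquad\text{or equivalently}\qquad D_t\ge D_{t-1}.$$

The final action depends only on $\mu^{(T)}$, so feasibility forces $y\le B-Y_T$. By $\epsilon$-optimality,

$$\mathbb E[D_T]\le n\epsilon\le\min(n,\,T/5). \tag{3}$$

**Growth.** Fix $t\ge1$, and let $G$ be the event that $D_{t-1}\le2n$. By (3), the monotonicity of $D_t$, and Markov's inequality, $\mathbb P[G]\ge1/2$.

The variable $X_t$ is independent of $(Y_{t-1},Z_{t-1})$. Thus, for any integer $u$,

$$\begin{aligned}
\mathbb P[G,\;Y_{t-1}+X_t=u]&=\frac1n\,\mathbb P[G,\;u-n<Y_{t-1}\le u]\\
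&\le\frac1n\,\mathbb P[u-3n<Z_{t-1}\le u]\\
&\le\frac3{Tn}.
\end{aligned}$$

The last step holds because $Z_{t-1}$ includes the independent summand $X_0$, and so takes any given value with probability at most $1/(Tn)$.

If $D_t=D_{t-1}$, then $Y_{t-1}+X_t$ is one of the at most $k$ values of $Y_t$. Therefore

$$\mathbb E[D_t-D_{t-1}]\ge\mathbb P[D_t\ne D_{t-1}]\ge\frac12-\frac{3k}{Tn}.$$

If $k\le Tn/12$, summing over $t$ gives $\mathbb E[D_T]\ge T/4$, which contradicts (3). Hence

$$k>\frac{Tn}{12}\ge\frac{T^2}{120\epsilon}\ge\frac{H^2}{4320\epsilon}.\qquad∎$$

### D.3 Proof of Theorem 5

**Membership.** As noted in Appendix C.1, the cost and value of every plan have polynomial bit length. An alternating machine first guesses the cost and value of a policy and compares them with the two thresholds.

At each location, the machine guesses an action and a cost and value for every child. It checks the two evaluation equations, and then universally chooses one child to verify. At time $H+1$, it checks that the claimed cost and value are zero. The machine accepts exactly when a suitable policy exists. It runs in polynomial time, so the problem is in PSPACE [4].

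**Construction.** We reduce from quantified subset sum, which is PSPACE-complete [23] (see also [12]). Given non-negative integers $a_1,b_1,\dots,a_n,b_n,Q$ in binary, it asks whether

$$\forall x_1\,\exists y_1\cdots\forall x_n\,\exists y_n\in\{0,1\}:\quad\sum_i(a_ix_i+b_iy_i)=Q.$$

Other quantifier patterns reduce to this one by inserting zero coefficients. Define

$$W=1+Q+\sum_i(a_i+b_i),\qquad\eta=\frac{2^{-n}}{4W^3},\qquad\Delta=\frac{\eta^3W^3}6,\qquad g(z)=1-\eta z+\frac{\eta^2z^2}2.$$

For $0\le z\le W$, Taylor's theorem and $\eta W\le1/8$ give

$$1-\eta z\le e^{-\eta z}\le g(z)\le\min\big(1,\;e^{-\eta z}+\eta^3z^3/6\big). \tag{4}$$

The cMDP has horizon $2n+1$. Its four states are a hub, which is the initial state, a sink, and the bits $0$ and $1$. Round $i\in[n]$ consists of two steps.

1. From the hub, the process moves to bit $x$ with probability $g(a_ix)/2$, and otherwise to the sink.
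2. At bit $x$, the agent chooses $y\in\{0,1\}$ and receives reward $-(a_ix+b_iy)$. It returns to the hub with probability $g(b_iy)$, and otherwise moves to the sink.

At time $2n+1$, the hub charges cost $1$. The value threshold is $-Q$, and the budget is $B=g(Q)+\Delta$. All these numbers have polynomial bit length. By (4),

$$e^{-\eta Q}+\Delta\le B\le e^{-\eta Q}+2\Delta. \tag{5}$$

**Correctness.** A deterministic policy is precisely a rule that chooses each $y_i$ from $x_1,\dots,x_i$. Fix such a policy, let $x$ be uniform on $\{0,1\}^n$, and put $Z=\sum_i(a_ix_i+b_iy_i)\in[0,W]$.

The policy's cost is $\mathbb E\prod_ig(a_ix_i)g(b_iy_i)$. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. So (4) gives

$$\mathbb E[e^{-\eta Z}]\le C^\pi\le\mathbb E[e^{-\eta Z}]+\Delta. \tag{6}$$

In the value, each reward is weighted by a partial product of the same factors. This weight lies in $[1-\eta W,1]$, so

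$$-\mathbb E[Z]\le V^\pi\le-\mathbb E[Z]+\eta W^2. \tag{7}$$

If $Z=Q$ for every $x$, then (5), (6), and (7) show that $C^\pi\le B$ and $V^\pi\ge-Q$.

Conversely, suppose that $C^\pi\le B$ and $V^\pi\ge-Q$. By (7), $\mathbb E[Z]\le Q+\eta W^2<Q+2^{-n}$. Since $\mathbb E[Z]$ is an integer multiple of $2^{-n}$, we get $\mathbb E[Z]\le Q$. Taylor's theorem and $e^{-\eta W}\ge1/2$ give

$$e^{-\eta Z}\ge e^{-\eta Q}-\eta e^{-\eta Q}(Z-Q)+\frac{\eta^2}4(Z-Q)^2.$$

If $Z\ne Q$ for some $x$, then $\mathbb E[(Z-Q)^2]\ge2^{-n}$. Taking expectations and using (5) and (6), we would have

$$C^\pi\ge e^{-\eta Q}+\frac{\eta^22^{-n}}4=e^{-\eta Q}+6\Delta>B.$$

Thus a policy meets both thresholds if and only if $Z=Q$ for every $x$. Such a policy exists exactly when the quantified sentence is true, which proves hardness.

**Memory.** Take $n=2d$ and $Q=2^d-1$. For $i\in[d]$, set $a_i=b_{d+i}=2^{i-1}$ and $b_i=a_{d+i}=0$. The sentence is true, so every optimal policy meets both thresholds and has $Z=Q$ for every $x$.

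By uniqueness of binary expansions, such a policy plays $y_{d+i}=1-x_i$ for all $i\in[d]$. The $2^d$ histories that reach the hub after round $d$ therefore have distinct plans. By Proposition 1, the policy needs $2^d$ memory states. ∎
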